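\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Regret of Time-varying Gaussian Process Bandit Optimization with Query-dependent Evaluation Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a time-varying Gaussian process bandit, the objective function drifts while it is being evaluated. With a constant evaluation time, the Markov drift model forces linear regret. Imamura et al.\ introduced the problem in which the evaluation time depends on the query point, but their analysis treats the evaluation times as fixed in advance. We analyze the problem in which the agent chooses them through its queries. Sublinear regret is achievable if and only if the shortest evaluation time $\delta$ is zero. For every finite action set, we prove that the optimal regret per round over $n$ rounds is $\min(n,1/\delta)^{\theta-1+o(1)}$, and we give a variational formula for $\theta$. This exponent can take any value in $(0,1)$. For two actions, it is the fraction of the variance of their gap that no experiment can explain. On a cube, the same formula holds when the fastest point is a vertex. For any other nondegenerate fastest point and $\delta=0$, the optimal regret is $\Theta(n/\sqrt{\log n})$. We also determine the exponent for flatter minima up to order six.
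\end{abstract}

\section{Introduction}
A Gaussian process (GP) bandit algorithm seeks the maximizer of an unknown function from noisy evaluations, using a GP prior to share information between points \cite{Srinivas}. Bogunovic et al.\ \cite{Bogunovic} extended this model to functions that drift as a Markov process. In their model every evaluation takes one unit of time, and the regret of every algorithm grows linearly.

Imamura et al.\ \cite{Imamura} observed that in recommendation, finance and environmental monitoring, some queries take much longer than others. They formulated the resulting problem, with performance measured per action, and proposed algorithms for it. Their regret analysis, however, fixes the sequence of evaluation times beforehand. It gives a linear bound for unit evaluation times and a sublinear bound when all evaluations but one are instantaneous. They left a finer understanding of the effect of evaluation time to future work.

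When the evaluation time is a function $t(x)$ of the query, the agent chooses this sequence itself. A slow query lets the objective change, while fast queries let the agent act many times before its knowledge expires. In this paper, we determine what this control is worth. Table~\ref{tab} shows that the answer varies widely, even for one prior on an interval.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Evaluation time $t(x)$ & $1$ & $|x-\frac12|$ & $|x-\frac12|^3$ & $x$\\
\midrule
Optimal regret & $\Theta(n)$ & $\Theta(n/\sqrt{\log n})$ & $n^{4/5+o(1)}$ & $n^{\theta+o(1)}$, $0<\theta<\frac12$\\
\bottomrule
\end{tabular}
\caption{Optimal Bayesian regret on $[0,1]$ for a fixed, sufficiently small, positive drift rate. The first entry is from \cite{Bogunovic}. The others follow from Lemma~\ref{lem:kappa} and Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

{\bf Related Work:}
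For unit evaluation times, drift rate $\epsilon$ and the squared exponential kernel, the regret bound $\tilde O(n\epsilon^{1/6})$ of \cite{Bogunovic} was improved to $\tilde O(n\epsilon^{1/5})$ in \cite{Imamura} and to $\tilde O(n\epsilon^{1/4})$ by Mandl and Kekkonen \cite{Mandl}. Bardou and Thiran \cite{BT1} proved that regret is linear at every constant sampling frequency whenever the spectral density of the time kernel has a continuous part. Our time kernel is of this kind. They also studied response times that depend on the size of the data set \cite{BT2}, though not on the query. Action-dependent durations and costs have been studied for reward distributions that do not drift \cite{Gyorgy,BwK}. We know of no earlier upper or lower regret bound that accounts for the agent's control of the clock in a drifting GP.

Our proofs use several classical ideas. Lemma~\ref{lem:var} is a Gaussian form of the Bayesian Cram\'er--Rao bound. The treatment of adaptive queries by exponential tilting is in the spirit of self-normalized bounds \cite{Pena}. Gradients are estimated by finite differences as in Kiefer and Wolfowitz \cite{KW}, and visits of a diffusion to a small ball are counted by the usual second moment method \cite{MP}.

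{\bf Contributions:}
We give algorithms in Section~\ref{sec:alg} and state our results in Section~\ref{sec:theory}. Theorem~\ref{thm:dich} characterizes sublinear regret for every continuous evaluation time. Theorem~\ref{thm:main} gives matching upper and lower bounds, the latter for all adaptive algorithms. Both are uniform in the horizon and in the shortest evaluation time, so they also cover strictly positive evaluation times.

\section{Background}
\subsection{Problem Setting}
The domain $\cd$ is either a finite set or the cube $[0,1]^d$. The agent knows a continuous, non-constant evaluation time function $t:\cd\to[0,\infty)$. We write
\[
t(x)=\delta+t_0(x),\qquad \min_x t_0(x)=0,\qquad \delta\in[0,1].
\]
Let $\tau_0=0$. In round $i$, the agent chooses $x_i$ from its past observations, possibly at random. The clock advances by $t_i=t(x_i)$ to $\tau_i=\tau_{i-1}+t_i$, and the agent observes $y_i=f(x_i,\tau_i)+\zeta_i$. The noise variables $\zeta_i\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$. As in \cite{Imamura}, the regret is
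\[
r_i=\max_x f(x,\tau_i)-f(x_i,\tau_i),\qquad R_n=\sum_{i=1}^n r_i .
\]
Let $R_n^*$ be the infimum of $\ee R_n$ over all algorithms, which may know $n$ and the prior. Put
\[
N=\min(n,1/\delta),\qquad L=\log N,
\]
so that $N=n$ when $\delta=0$. Positive constants $c,C$ may change from line to line. They may depend on $\cd$, $t_0$, $\sigma$ and the prior, but not on $n$ or $\delta$.

\subsection{Time-varying Gaussian Processes}
The objective is a centered GP with covariance $k(x,x')(1-\epsilon)^{|\tau-\tau'|/2}$, where $\epsilon\in(0,1)$ is fixed. The following assumption holds throughout.
\begin{ass}
If $\cd$ is finite, $k$ is a positive definite matrix with unit diagonal. If $\cd$ is the cube, $k$ is an isotropic squared exponential kernel, or a Mat\'ern kernel with $\nu>2$, of unit variance.
\end{ass}
On the cube, sample paths are then $C^2$ in space. Moreover $k(x,x')=k_0(|x-x'|)$, where $\omega(s)=-k_0'(s)/s$ extends to a positive continuous function on $[0,\infty)$.

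In the algorithms and proofs we rescale time so that the time kernel is $e^{-|\tau-\tau'|}$, except where the dependence on $\epsilon$ is at issue. This changes $t$ and $N$ by constant factors.

\subsection{The Fastest Point}
Fix a zero $z$ of $t_0$ and a point $x^\circ$ with $t_0(x^\circ)>0$. Exact rates depend on the shape of $t_0$ near $z$.
\begin{ass}\label{ass:z}
The point $z$ is the only zero of $t_0$. On the cube, either $t_0(x)\ge c|x-z|^2$, in which case we set $a=2$, or $c|x-z|^a\le t_0(x)\le C|x-z|^a$ for some $a>2$.
\end{ass}
The case $a=2$ includes every smooth evaluation time with a unique nondegenerate minimum. On the cube, let $I=\{j:0<z_j<1\}$ and $m=|I|$. Thus $m=0$ at a vertex and $m=d$ in the interior. For finite $\cd$, let $I=\emptyset$ and $m=0$. For $a>2$, put
\[
p=\frac{a+2}{a-2}.
\]

\section{Algorithms}\label{sec:alg}
Our algorithms wait for unusually strong evidence that $z$ is nearly optimal, and then spend many rounds at $z$. Algorithm~\ref{alg} gives their common form, Pause--Test--Burst (PTB). There are three versions.

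\begin{algorithm}[h]
\caption{Pause--Test--Burst}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A query sequence $\xi$, an acceptance set $\ca$, and a burst rule
\WHILE{rounds remain}
\STATE Pause: query $x^\circ$ for $\lceil L^2/t_0(x^\circ)\rceil$ rounds and discard all data.
\STATE Test: query the points of $\xi$ and collect the observations in a vector $\by$.
\STATE Burst: if $\by\in\ca$, run the burst rule.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

First, {\it PTB-simple} applies to any evaluation time. It uses $\xi=(z)$ and $\ca=[\sqrt L,\infty)$. Its burst queries $z$ for $\lfloor N\rfloor-1$ rounds.

Second, {\it PTB-fixed} is for $m=0$. It takes a target regret per round $\eta$, and sets $u=\sqrt{2\log(1/\eta)}$. The sequence $\xi$ and a linear statistic $W$ of its observations are supplied by Lemma~\ref{lem:cert}. The set $\ca$ is the unit ball centered at $u\Cov(\by,W)$, with the covariance computed at $\delta=0$. The burst queries $z$ for $\lfloor\ell N\rfloor$ rounds, where $\ell\le1/2$ is a small constant.

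Third, {\it PTB-track} is for $m\ge1$ and $2<a\le6$. Here the maximizer keeps moving, so the burst must monitor the gradient at $z$. The test is that of PTB-fixed. Let $\rho_0=\sqrt\eta$. The burst consists of steps, each with a scale $\rho$, starting from $\rho=L^{-2}$. One step does the following.
\begin{enumerate}
\item Set $h=\rho^{4/(a-2)}$ and $K=\lceil(h\rho)^{-2}\rceil=\lceil\rho^{-2p}\rceil$. For each $j\in I$, query the pair $(z+he_j,z)$ a total of $K$ times. Let $\hat\Gamma_j$ be the average observed difference divided by $h$.
\item If $\rho\le2\rho_0$, query $z$ for $H=\lfloor\min(n,\eta/\delta)\rfloor$ further rounds.
\item Set the next scale to $\rho'=\max(\rho_0,|\hat\Gamma|/L^2)$. End the burst if $\rho'\notin[\rho/2,2\rho]$, if $\rho'>2/L$, or if the burst has lasted for time at least $\ell/2$.
\end{enumerate}

\section{Theoretical Analysis}\label{sec:theory}
Analyses based on fixed evaluation times are organized around the information gain. Here the key quantity is the cost of obtaining convincing evidence in favor of $z$.

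A {\it design} $\xi$ is a finite deterministic sequence of queries, executed with evaluation time $t_0$. Let $\by$ be its observations and $F$ the objective function at the moment it ends. Write $G_x=F(z)-F(x)$ for the gap at $x$, and $\sd_\xi(\cdot)$ for the conditional standard deviation given $\by$, which is deterministic. For a finite set $X\subset\cd\setminus\{z\}$, define
\begin{equation}\label{eq:primal}
\kappa(\xi,X)=\min\bigl\{\Var W:\ W\in\operatorname{span}(\by),\ \Cov(W,G_x)\ge\sd_\xi(G_x)\text{ for all }x\in X\bigr\},
\end{equation}
with $\min\emptyset=\infty$. The {\it certification cost} $\kappa$ and the exponent $\theta$ are
\[
\kappa=\sup_X\,\inf_\xi\,\kappa(\xi,X),\qquad \theta=\frac{\kappa}{1+\kappa}.
\]
They involve no adaptivity and do not depend on $n$ or $\delta$. Informally, the best design makes $z$ beat every other point by $u$ posterior standard deviations with probability about $e^{-\kappa u^2/2}$. The next two lemmas are proved in Appendix~\ref{app:kappa}.

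\begin{lem}\label{lem:kappa}
Suppose that Assumption~\ref{ass:z} holds, and that $m=0$ or $a>2$. Then $0<\kappa<\infty$. Moreover, $\kappa\to0$ as $\epsilon\to0$ with everything else fixed.
\end{lem}

\begin{lem}\label{lem:two}
Let $\cd=\{z,x^\circ\}$, $t_0(x^\circ)=1$ and $k(z,x^\circ)=\alpha$. Then
\[
\theta=\inf_\xi\frac{\sd_\xi(G_{x^\circ})^2}{\Var G_{x^\circ}}=\frac{(1+\alpha)P}{2},
\]
where $P\in(0,1)$ solves $1/P=1/((1-\epsilon)P+\epsilon)+(1-\alpha^2)/\sigma^2$. As $\alpha$ and $\sigma$ vary, $\theta$ takes every value in $(0,1)$.
\end{lem}

Our first theorem does not need Assumption~\ref{ass:z}.

\begin{thm}\label{thm:dich}
For $N\ge2$,
\[
\frac cN\le\frac{R_n^*}{n}\le\frac{C}{\sqrt{\log N}}.
\]
In particular, for a fixed evaluation time function, $R_n^*=o(n)$ if and only if $\min_xt(x)=0$.
\end{thm}
The proof is in Appendix~\ref{app:dich}. Our main theorem locates the optimal regret between these two bounds.

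\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:z}, the following hold as $N\to\infty$, uniformly in $n$ and $\delta$.

(I) If $\cd$ is finite or $z$ is a vertex of the cube, then
\[
R_n^*/n=N^{-1/(1+\kappa)+o(1)}=N^{\theta-1+o(1)}.
\]
For finite $\cd$ this also holds when $t_0$ has several zeros, with $\kappa$ minimized over them.

(II) If $m\ge1$ and $a=2$, then $R_n^*/n=\Theta(1/\sqrt{\log N})$.

(III) If $m\ge1$ and $2<a\le6$, then $R_n^*/n=\bigl(n^{-1/A}+\delta^{1/A'}\bigr)N^{o(1)}$, where
\[
A=\max\Bigl\{1+\kappa,\ \kappa+\frac m2,\ p\Bigr\},\qquad
A'=\max\Bigl\{1+\kappa+\frac m2,\ 1+p\Bigr\}.
\]
\end{thm}
The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}. We discuss the three cases in turn.

In case (I), the regret is $n^{\theta+o(1)}$ when $\delta=0$. When $\delta>0$ is small, the long-run regret per round is $\delta^{1-\theta+o(1)}$. Thus the noise level and the drift rate enter the exponent itself. For two independent actions, Lemma~\ref{lem:two} gives $\theta\sim\sigma\sqrt\epsilon/2$ as $\epsilon\to0$. On $[0,1]$ with $t(x)=x$ and small $\epsilon$, the regret is polynomially smaller than the $\Omega(\sqrt n)$ lower bound that Scarlett \cite{Scarlett} proved, under regularity assumptions, for a time-invariant objective. Drift helps because it eventually supplies an easy function.

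In case (II), the agent can gather only a bounded amount of information about the gradient at $z$ per unit time. Waiting for a sharp peak still helps, but only by a logarithmic factor. Hence the upper bound of Theorem~\ref{thm:dich} cannot be improved in general.

In case (III), the terms of $A$ describe three obstacles to reaching regret $\eta$ per round. Convincing evidence takes time $\eta^{-\kappa}$ to appear. The gradient at $z$, an $m$-dimensional diffusion, must also come within $\sqrt\eta$ of zero, which lengthens the wait by a factor $\eta^{1-m/2}$ when $m\ge3$. Finally, measuring the gradient to this accuracy before it moves takes $\eta^{-p}$ queries.

These gains concern regret per action, the criterion of \cite{Imamura}. Lemma~\ref{lem:time} shows that the ratio of expected regret to expected elapsed time is bounded below for every algorithm.

\section{Conclusion}
We characterized when query-dependent evaluation time permits sublinear regret. We found the optimal exponent on every finite domain, and the optimal order or exponent on the cube in the three cases of Theorem~\ref{thm:main}. On the cube, we have not determined the rate for several fastest points, or for a non-vertex minimum of order greater than six. Our algorithms are designed to establish rates, and their constants may be large. Practical versions, and the case of unknown evaluation times, remain to be studied.

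\appendix

\section{Proof of Theorem \ref{thm:dich}}\label{app:dich}
We begin with notation and facts used in all the appendices. Write $f(\tau)=f(\cdot,\tau)$. For finite $\cd$, let $\|g\|$ be the maximum norm. On the cube, let it be the largest of the suprema of $|g|$, $|\nabla g|$ and $\|\nabla^2g\|_{\rm op}$. We take $N$ large whenever necessary, and $\lesssim$ denotes an inequality up to a factor $N^{o(1)}$.

Let $\cf_i$ be generated by the agent's randomization and $y_1,\dots,y_i$. Then $x_i$ and $\tau_i$ are $\cf_{i-1}$-measurable. Given $\cf_{i-1}$, the law of $f$ is the usual GP posterior, computed as if the queried points and times had been fixed.

The process $f(\tau)$ is a stationary Ornstein--Uhlenbeck process. Each $\tau_i$ is a stopping time for its filtration enlarged by the noise and the randomization. At any bounded stopping time $T$,
\begin{equation}\label{eq:ou}
f(T+s)=e^{-s}\bigl(f(T)+B(e^{2s}-1)\bigr),\qquad s\ge0,
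\end{equation}
where $B$ is a function-valued Brownian motion, independent of the past, with $B(1)\sim\mathcal{GP}(0,k)$. We extend $f$ to negative times. The same representation then holds backwards from any deterministic time.

We use two standard facts about a centered, separable, almost surely bounded Gaussian process $(X_s)$ with variances at most $v$ \cite{AT}. First, $\ee\sup X<\infty$ and $\Pr(\sup X\ge\ee\sup X+b)\le e^{-b^2/(2v)}$ for $b>0$ (Borell--TIS). Second, $\{X_s\}$ is totally bounded in $L^2$ (Sudakov). In particular, $\sup_{0\le s\le1}\|B(s)\|$ and $\sup_{0\le s\le1}\|f(s)\|$ have Gaussian tails.

First, we show that elapsed time is always paid for in regret.

\begin{lem}\label{lem:time}
Every algorithm satisfies $\ee R_n\ge c(1+\ee\tau_n)\ge cn/N$.
\end{lem}
\begin{proof}
Let $M(g)=\max g-\frac12(g(z)+g(x^\circ))$ and $M_\tau=M(f(\tau))$. The functional $M$ is convex and positively homogeneous, and $M(g)\ge\frac12|g(z)-g(x^\circ)|$. Let $\ee_{i-1}$ denote conditioning on the whole past at time $\tau_{i-1}$, including that of $f$. By \eqref{eq:ou},
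\begin{equation}\label{eq:M}
\ee_{i-1}M_{\tau_i}\le\ee_{i-1}r_i+e^{-t_i}M_{\tau_{i-1}}.
\end{equation}
Since $t$ is bounded, summation gives $\ee M_{\tau_n}+c\,\ee\sum_it_iM_{\tau_{i-1}}\le\ee R_n+C$.

For $s\in[\tau_{i-1},\tau_i]$, Jensen's inequality gives $\ee_{i-1}M_s\le e^{t_i}\ee_{i-1}M_{\tau_i}$. Also $\ee M_{\tau_n+s}\le\ee M_{\tau_n}+C$ by \eqref{eq:ou}. Together with \eqref{eq:M}, these bounds yield
\[
\ee\int_0^{\tau_n+1}M_s\,ds\le C(\ee R_n+1).
\]
Given the past at time $s$, the difference $f(z,s+1)-f(x^\circ,s+1)$ is Gaussian with a fixed positive variance. Hence $\ee[M_{s+1}\one\{\tau_n>s\}]\ge c\Pr(\tau_n>s)$. Integrating over $s$ gives $\ee\tau_n\le C(\ee R_n+1)$. Finally, $\ee R_n\ge\ee r_1=\ee\max f(0)>0$ and $\tau_n\ge n\delta$.
\end{proof}

Next, we reduce Algorithm~\ref{alg} to one {\it episode}, meaning a test and the burst that may follow it, cut off after $n$ rounds.

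\begin{lem}\label{lem:repeat}
Suppose that an episode has between $1$ and $\min(n,N^C)$ rounds. Let $\bar s$ and $\bar r$ be its expected number of rounds and expected regret when $f$ starts from the prior. Then Algorithm~\ref{alg} satisfies $\ee R_n\le Cn(\bar r+L^3)/\bar s$.
\end{lem}
\begin{proof}
A cycle is a pause followed by an episode. Let $g_j$ be the objective at the start of cycle $j$, and condition on the past at that moment. In \eqref{eq:ou}, replace $g_j$ by an independent prior sample $g'$. This gives a stationary process $f'$, independent of the past. After the pause, it differs from $f$ by at most $b=e^{-L^2}(\|g_j\|+\|g'\|)$.

Given $f$ and $f'$, Pinsker's inequality bounds the total variation distance between the episode's transcripts under the two objectives by $N^Cb$. The regrets of a given transcript under the two objectives differ by at most $N^Cb$. Its regret under $f'$ is at most $N^C\sup_{s\le N^C}\|f'(s)\|$. Since $e^{-L^2}$ is smaller than any power of $1/N$, the conditional expected length and regret of the episode are within $(1+\|g_j\|)/N$ of $\bar s$ and $\bar r$. The pause has conditional expected regret at most $CL^2(1+\|g_j\|)$. The conditional expectation of $\|g_{j+1}\|$ is at most $\frac12\|g_j\|+CL$.

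Let $J\le n$ be the number of cycles begun, and let the last one run to completion. The event $\{J\ge j\}$ is determined at the start of cycle $j$. Summing the last bound therefore gives $\ee\sum_{j\le J}\|g_j\|\le CL\,\ee J$. The episodes contain at most $2n$ rounds in total, so $(\bar s-CL/N)\ee J\le2n$. The expected regret is at most $(\bar r+CL^3)\ee J$.
\end{proof}

Finally, we analyze PTB-simple. Its test succeeds with probability at least $N^{-2/3}$, so $\bar s\ge N^{1/3}/2$. The burst lasts for time at most $N\delta\le1$. Given the test value $y\ge\sqrt L$, the objective at time $s$ into the burst equals $b\,k(\cdot,z)+g$. Here $b=e^{-s}y/(1+\sigma^2)\ge c\sqrt L$, and $g$ is independent of $y$ with $\ee\|g\|^2\le C$. In both types of domain, $|g(x)-g(z)|\le C\|g\|\sqrt{1-k(x,z)}$. The regret of $z$ is therefore at most
\[
\sup_{w\ge0}\,(C\|g\|w-bw^2)\le C\|g\|^2/b.
\]
Thus $\bar r\le C+C\bar s/\sqrt L$, and Lemma~\ref{lem:repeat} gives the upper bound for large $N$. For bounded $N$, repeating one query has expected regret $O(n)$. The lower bound is Lemma~\ref{lem:time}.\qed

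\section{Proof of Lemmas \ref{lem:kappa} and \ref{lem:two}}\label{app:kappa}
First, we bound posterior variances from below. Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space (RKHS) of $k$.

\begin{lem}\label{lem:var}
Let $\Psi$ be a difference of two point evaluations, or a partial derivative at a point. Let $\varphi$ be in the RKHS of $k$, and let $0<w\le1$. For observations $\by$ at points $x_l$ and times $\tau_l\le\tau$,
\[
\Var\bigl(\Psi(f(\tau))\mid\by\bigr)\ge
\frac{\Psi(\varphi)^2}{2\|\varphi\|_k^2/w+\sigma^{-2}\sum_{l:\,\tau_l>\tau-w}\varphi(x_l)^2}.
\]
If $\varphi$ is fixed and $\varphi^2\le Ct_0$, this variance is at least $c\Psi(\varphi)^2$ after every sequence of queries.
\end{lem}
\begin{proof}
The squared RKHS norm of the time kernel is $\frac12\int(g^2+g'^2)$. For $g(s)=(1-|s-\tau|/w)_+$ it is at most $2/w$. Hence the closed linear span of $f$ contains a variable $V$ with $\Cov(V,f(x,s))=\varphi(x)g(s)$ and $\Var V\le2\|\varphi\|_k^2/w$. The variable $V-\sigma^{-2}\sum_l\varphi(x_l)g(\tau_l)\zeta_l$ is uncorrelated with $\by$, and its covariance with $\Psi(f(\tau))$ is $\Psi(\varphi)$. The Cauchy--Schwarz inequality gives the first claim. For the second, take $w=1$. The queries ending in $(\tau-1,\tau]$ have total duration at most $1+\max t$.
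\end{proof}

Next, we separate the gradient at $z$ from the rest of the function. On the cube, reflect coordinates so that $z_j=0$ for $j\notin I$. For $F\sim\mathcal{GP}(0,k)$, define
\begin{gather*}
\varphi_j(x)=\Cov(F(x),\partial_jF(z))=(x_j-z_j)\,\omega(|x-z|),\qquad \Gamma=(\partial_jF(z))_{j\in I},\\
F^\circ=F-\sum_{j\in I}\frac{\Gamma_j\varphi_j}{\omega(0)},\qquad
q(x)=\sum_{j\in I}(x_j-z_j)^2+\sum_{j\notin I}x_j,\qquad
Y_x=\frac{F^\circ(z)-F^\circ(x)}{q(x)}\quad(x\ne z).
\end{gather*}
For finite $\cd$, take $F^\circ=F$ and $q=1$. When $m=0$, read $\Gamma$ as zero. For $F=f(\tau)$ we write $G_x(\tau)$, $\Gamma(\tau)$, $f^\circ(\tau)$ and $Y_x(\tau)$.

The components of $\Gamma(\cdot)$ are independent Ornstein--Uhlenbeck processes of variance $\omega(0)$. Since the kernel is a product, $\Gamma(\cdot)$ is independent of the whole process $f^\circ$. On the cube, $\partial_jF^\circ(z)=0$ for $j\in I$ and $q(x)\ge|x-z|^2$. Taylor's formula then gives $\sup_x|Y_x|\le C\|F\|$, so $\{Y_x\}$ is totally bounded in $L^2$. Note also that $\sd_\xi$ is a seminorm dominated by the $L^2$ norm.

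The following lemma replaces the finite sets in the definition of $\kappa$ by the whole domain, with a strict margin.

\begin{lem}\label{lem:cert}
Suppose that $m=0$ or $a>2$. Then $\kappa<\infty$. For every $\vartheta>0$ there are a design $\xi$, a statistic $W\in\operatorname{span}(\by)$ and $c_1>0$ such that
\[
\Var W\le\kappa+\vartheta,\qquad\Cov(W,\Gamma)=0,\qquad
\Cov(W,Y_x)\ge\sd_\xi(Y_x)+4c_1\quad\text{for all }x\ne z.
\]
\end{lem}
\begin{proof}
{\bf Case 1: $\cd$ is finite or $a>2$.} Let $U=F(z)$ for finite $\cd$, and $U=F(z)-\sum_{j\notin I}\partial_jF(z)$ on the cube. Then $\Cov(U,\Gamma)=0$ and
\[
\Cov(U,G_x)=1-k(x,z)+\sum_{j\notin I}\varphi_j(x)\ge cq(x),
\]
where the sum is absent for finite $\cd$. Thus $\Cov(U,Y_x)\ge c$.

For every $\gamma>0$ there is a {\it quick design}, of duration at most $\gamma^2$, with linear statistics $\hat U,\hat\Gamma$ within $\gamma$ of $U,\Gamma$ in $L^2$. For finite $\cd$, repeat $z$. On the cube, query each pair $(z+he_j,z)$, $j\le d$, a total of $K=\lceil h^{-(a+2)/2}\rceil$ times. The two observations of a pair are simultaneous. As $h\to0$, the duration $O(Kh^a)$ tends to zero. So do the noise variance $O(1/(Kh^2))$ and the Taylor error $O(h)$ of the averaged difference quotients. Averaging the observations at $z$ estimates $F(z)$. Appending a quick design to another design changes each $Y_x$ and $\Gamma$ by $O(\gamma)$ in $L^2$.

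Take any design $\xi$ and put $s=\sup_x\sd_\xi(Y_x)>0$. Given a finite $X$, append a quick design with $\gamma$ small. On $X$, the extended design has $\sd(G_x)\le2sq(x)$ and $\Cov(\hat U,G_x)\ge cq(x)/2$. A multiple of $\hat U$ is then feasible in \eqref{eq:primal}, and
\begin{equation}\label{eq:kbound}
\kappa\le C\sup_x\sd_\xi(Y_x)^2<\infty,
\end{equation}
with $C$ independent of $\xi$ and $\epsilon$.

Now fix a small $\gamma$. Choose a finite $X_0$ such that $\{Y_x:x\in X_0\}$ is a $\gamma$-net of $\{Y_x\}$. Let $b=\gamma\min_{X_0}q$ and $X=X_0\cup\{z\pm be_j:j\in I\}$. Choose $\xi_0$ and $W_0$ feasible in \eqref{eq:primal} for $X$, with $\Var W_0\le\kappa+\gamma$. We have $G_{z\pm be_j}/b=\mp\Gamma_j+O(b)$ in $L^2$. The constraints at these two points therefore imply
\[
|\Cov(W_0,\Gamma_j)|+\sd_{\xi_0}(\Gamma_j)\le Cb.
\]
Since $q(x)Y_x=G_x+\sum_{j\in I}\Gamma_j\varphi_j(x)/\omega(0)$, we obtain
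\begin{equation}\label{eq:almost}
\Cov(W_0,Y_x)\ge\sd_{\xi_0}(Y_x)-C\gamma,
\end{equation}
first on $X_0$ and then, by the net property, for all $x\ne z$. The constant is independent of $\gamma$.

Append a quick design to $\xi_0$ to get $\xi$. Both \eqref{eq:almost} and $\Cov(W_0,\Gamma)=O(\gamma)$ persist. Put $W=W_0+\sqrt\gamma\,\hat U-\beta\cdot\hat\Gamma$. The matrix $\Cov(\hat\Gamma,\Gamma)$ is within $O(\gamma)$ of $\omega(0)$ times the identity, so some $\beta=O(\gamma)$ makes $\Cov(W,\Gamma)=0$. Then $\Var W\le\kappa+C\sqrt\gamma$ and $\Cov(W,Y_x)\ge\sd_\xi(Y_x)+c\sqrt\gamma-C\gamma$. A small $\gamma$ gives the claim.

{\bf Case 2: $z=0$ is a vertex and $a=2$.} Let $x'$ be the center of the cube. Consider a design ending in $(x',z)$, with final observations $y',y''$, which are simultaneous. Then
\[
\Cov(y''-by',G_x)=1-k(x,z)+b\bigl(k(x,x')-k(z,x')\bigr).
\]
All partial derivatives of $k(\cdot,x')$ at $z$ are positive, so the last bracket is at least $cq(x)$ near $z$. Away from $z$, the term $1-k(x,z)$ dominates if $b>0$ is small. The covariance is thus at least $cq(x)$ everywhere, and \eqref{eq:kbound} holds for all such designs.

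A $\gamma$-net gives $\xi_0,W_0$ satisfying \eqref{eq:almost} as before. Apply Lemma~\ref{lem:var} with $\varphi=\sum_j\varphi_j$, for which $\varphi(z)=0$, $\varphi\ge cq$ and $\varphi^2\le Ct_0$. It shows that $\sd_\xi(Y_x)\ge c$ for all designs and all $x\neq z$. Hence $\xi=\xi_0$ and $W=(1+\sqrt\gamma)W_0$ work for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
Finiteness was shown above. For positivity, take $\varphi$ in the RKHS with $\varphi(x^\circ)\ne0$ and $\varphi^2\le Ct_0$. For finite $\cd$, use the indicator of $x^\circ$. On the cube, use $|x-z|^{2j}e^{-|x-z|^2/(2l^2)}$, where $j\ge a/4$ is an integer and $l$ is the length scale. For the squared exponential kernel this is a combination of derivatives of the kernel at $z$. It is also a Schwartz function, so it lies in every Mat\'ern RKHS. Lemma~\ref{lem:var} gives $\sd_\xi(G_{x^\circ})\ge c$, and Cauchy--Schwarz gives $\kappa\ge c^2/\Var G_{x^\circ}$.

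For the limit, fix a $\gamma$-net $X_0$ as above. Query each point of $X_0\cup\{z\}$ so often that a time-invariant objective would have $\sd(Y_x)\le\gamma$ on $X_0$. In Case 2, append $(x',z)$. The covariances of this fixed design are continuous in $\epsilon$, so $\sup_x\sd_\xi(Y_x)\le3\gamma$ for small $\epsilon$. Now apply \eqref{eq:kbound}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Put $s=\sd_\xi(G_{x^\circ})$. With one constraint, \eqref{eq:primal} equals $s^2/(\Var G_{x^\circ}-s^2)$, which gives the first equality. Write $f(x^\circ,\cdot)=\alpha f(z,\cdot)+\sqrt{1-\alpha^2}\,g$, with $g$ independent of $f(z,\cdot)$. If $f(z,\cdot)$ is revealed, a design observes $g$ at consecutive ages $0,1,2,\dots$ with noise variance $\sigma^2/(1-\alpha^2)$. As the number of these observations grows, the Kalman filter variance decreases to its fixed point $P$. Hence $s^2\ge(1-\alpha^2)P$. This bound is approached by following each query of $x^\circ$ with many queries of $z$. Divide by $\Var G_{x^\circ}=2(1-\alpha)$. For each $\alpha\in(-1,1)$, the value $P$ ranges over $(0,1)$ as $\sigma$ varies.
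\end{proof}

\section{Proof of Theorem \ref{thm:main}: Lower Bounds}\label{app:lower}
Fix any algorithm. We have $\tau_n\le Cn$, and a unit time interval contains at most $N+1$ of the $\tau_i$. For a large $C$, the expected excess of $\sup\|f\|$ over $C\sqrt L$ on such an interval is at most $1/N$. Therefore
\begin{equation}\label{eq:norm}
\ee\sum_{i\le n}\|f(\tau_i)\|\le Cn\sqrt L.
\end{equation}
If $j\in I$, $x_i$ is near $z$ and $b$ is small, then $x_i\pm be_j\in\cd$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
r_i\ge b\,|\partial_jf(x_i,\tau_i)|-b^2\|f(\tau_i)\|.
\end{equation}

\subsection*{Case (II)}
Fix $j\in I$. We have $\varphi_j^2\le Ct_0$, and $\partial_j\varphi_j\ge c$ in a fixed small neighborhood of $z$. When $x_i$ lies in this neighborhood, Lemma~\ref{lem:var} gives $\ee[|\partial_jf(x_i,\tau_i)|\mid\cf_{i-1}]\ge c$. Outside it, $t_0\ge c$. If at least $n/2$ queries fall outside in expectation, Lemma~\ref{lem:time} gives $\ee R_n\ge cn$. Otherwise, \eqref{eq:norm} and \eqref{eq:taylor} give $\ee R_n\ge cbn-Cb^2n\sqrt L$. Take $b$ to be a small multiple of $L^{-1/2}$.

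\subsection*{Cases (I) and (III)}
Let $\eta=10\,\ee R_n/n$, so that $\eta\ge c/N$ by Lemma~\ref{lem:time}. We may assume that $\eta\le N^{-1/(1+\kappa)}$ in case (I) and $\eta\le N^{-1/A'}$ in case (III), since otherwise the bound holds. Fix $0<\kappa'<\kappa$.

First, we compare the posterior of an adaptive algorithm with that of a design. For finite $X$ and $\lambda\in\rr_+^X$, let $Z_\lambda=\sum_x\lambda_xG_x$, and let $V_\lambda$ be its prior variance. Put
\[
s_i(x)^2=\Var(G_x(\tau_i)\mid\cf_{i-1}),\qquad v_i(\lambda)=V_\lambda-\Var(Z_\lambda(\tau_i)\mid\cf_{i-1}).
\]

\begin{lem}\label{lem:dual}
There are finite sets $X\subset\cd\setminus\{z\}$ and $\Lambda\subset\rr_+^X$, independent of $n$, $\delta$ and the algorithm, such that in every round some $\lambda\in\Lambda$ satisfies $2\sum_x\lambda_xs_i(x)-v_i(\lambda)\ge\kappa'$.
\end{lem}
\begin{proof}
Choose $X$ with $\inf_\xi\kappa(\xi,X)>\kappa'$. Quadratic programming duality gives
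\[
\kappa(\xi,X)=\sup_{\lambda\ge0}\Bigl(2\sum_x\lambda_x\sd_\xi(G_x)-v_\xi(\lambda)\Bigr),\qquad v_\xi(\lambda)=V_\lambda-\sd_\xi(Z_\lambda)^2.
\]
If $\xi$ ends with $z$, its last observation alone gives
\[
v_\xi(\lambda)\ge\frac{\bigl(\sum_x\lambda_x(1-k(x,z))\bigr)^2}{1+\sigma^2}\ge c|\lambda|^2.
\]
For these designs, the supremum is attained in a fixed bounded set, on which the objective is uniformly Lipschitz. A fine finite net $\Lambda$ of that set thus achieves at least $\kappa'$ for all of them.

It remains to show that the posterior covariance of $f(\tau_i)$ dominates that of $F$ under $\xi=(x_1,\dots,x_{i-1},z)$. Drop the last observation of $\xi$, which only increases the latter. Suppose that observation $l$ has age $b_l$, and let $w_l=e^{2b_l}-1$. By the backward form of \eqref{eq:ou}, $e^{b_l}y_l$ equals $F(x_l)$ plus an error independent of $F$. The errors have covariance
\[
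k(x_l,x_{l'})\min(w_l,w_{l'})+\sigma^2(1+w_l)\one\{l=l'\}.
\]
In the actual run, the ages are $b_l+(i-1-l)\delta+t_i$. Denote the corresponding values by $\tilde w_l$. Both $w_l$ and $\tilde w_l-w_l$ are nonnegative and nonincreasing in $l$. Hence
\[
\min(\tilde w_l,\tilde w_{l'})-\min(w_l,w_{l'})=\min(\tilde w_l-w_l,\tilde w_{l'}-w_{l'}),
\]
which is a positive semidefinite matrix. By the Schur product theorem, the actual errors have the larger covariance, and so does the actual posterior.
\end{proof}

Call round $i$ {\it good} if
\[
\ee[r_i\mid\cf_{i-1}]\le\eta,\qquad t_i\le C_0\eta,\qquad\tau_i\le T:=C_0n\eta,\qquad\ee[\|f(\tau_i)\|\mid\cf_{i-1}]\le L.
\]
This event is $\cf_{i-1}$-measurable. For a large constant $C_0$, Markov's inequality, Lemma~\ref{lem:time} and \eqref{eq:norm} show that at least $n/2$ rounds are good in expectation. In a good round, $x_i=z$ if $\cd$ is finite, and $|x_i-z|\le C\eta^{1/a}$ on the cube.

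Let $\psi(b)=\ee(Z-b)_+$ for a standard normal $Z$, and define $u>0$ by $\psi(u)=u\eta$. Then $u^2=(2+o(1))\log(1/\eta)\le3L$. We claim that in a good round
\begin{equation}\label{eq:gap}
\ee[G_x(\tau_i)\mid\cf_{i-1}]\ge u\,s_i(x)-3\qquad\text{for all }x.
\end{equation}
Indeed, let $\Delta$ and $s$ be the conditional mean and standard deviation of $f(x_i,\tau_i)-f(x,\tau_i)$. Its negative part has conditional mean at most $\eta$. If $s\ge1/u$, then $\psi(\Delta/s)\le u\eta$, so $\Delta\ge us$. Otherwise $\Delta\ge-\eta\ge us-2$. On the cube, replacing $x_i$ by $z$ changes the mean and the standard deviation by at most $CL\eta^{1/a}=o(1/u)$. This proves \eqref{eq:gap}.

Next, we show that in case (III) the gradient is small in most good rounds.

\begin{lem}\label{lem:central}
In case (III), $\eta\gtrsim n^{-1/p}+\delta^{1/(1+p)}$. Moreover, for some constant $C_2$, at least $n/3$ rounds in expectation are good and satisfy
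\begin{equation}\label{eq:central}
\ee[|\Gamma(\tau_i)|\mid\cf_{i-1}]\le L^{C_2}\sqrt\eta.
\end{equation}
\end{lem}
\begin{proof}
In a good round, \eqref{eq:taylor} with $b=\sqrt\eta$ gives
\begin{equation}\label{eq:grad}
\ee[|\partial_jf(x_i,\tau_i)|\mid\cf_{i-1}]\le2L\sqrt\eta\qquad(j\in I).
\end{equation}
The conditional variance is therefore at most $CL^2\eta$. Apply Lemma~\ref{lem:var} with $\varphi=\varphi_j$ and $w=L^3\eta$. It shows that the earlier queries ending in $(\tau_i-w,\tau_i]$ satisfy $\sum_l|x_l-z|^2\ge c/(L^2\eta)$. This remains true after we drop the earliest of them. The remaining $K$ queries have total duration at most $w$. Thus $K\delta\le w$ and $\sum_l|x_l-z|^a\le Cw$. H\"older's inequality gives
\[
\frac{c}{L^2\eta}\le K^{1-2/a}(Cw)^{2/a},\qquad\text{so}\qquad K\ge K_0:=\eta^{-p}L^{-C}.
\]
Good rounds occur with positive probability, so $K_0\le n$ and $K_0\delta\le w$. This is the first claim.

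Call a round far if $|x_i-z|>L^{C_1}\sqrt\eta$. Partition time into intervals of length $w$. At most $1+CL^{3-aC_1}\eta^{1-a/2}$ far rounds end in each interval. Since $a\le6$, we have $a/2-1\le p$, so this number is at most $K_0/L$ when $C_1$ is large. If a good round ends in an interval, at least $K_0$ rounds end in that interval and its predecessor. There are at most $2n/K_0$ such intervals, and hence at most $2n/L$ good far rounds. In the other good rounds, \eqref{eq:grad} and the conditional bound on $\|f(\tau_i)\|$ imply \eqref{eq:central}.
\end{proof}

Call a good round {\it central} if it satisfies \eqref{eq:central}. In case (I), every good round is central. Finally, we show that central rounds can occur only at rare times.

\begin{lem}\label{lem:rare}
Let $J$ be a deterministic time interval of length $w\in[\eta,1/L]$. The probability that a central round ends in $J$ is $\lesssim\eta^{\kappa'}w^{m/2}$.
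\end{lem}
\begin{proof}
Let $\beta=2L^{C_2+1}\sqrt\eta$ and
\[
\Xi_\lambda(\tau)=\exp\bigl(uZ_\lambda(\tau)-u^2V_\lambda/2\bigr)\,\one\{|\Gamma(\tau)|\le\beta\}.
\]
In a central round, take $\lambda$ from Lemma~\ref{lem:dual}. By \eqref{eq:gap}, the conditional mean of the exponential factor is
\[
\exp\bigl(u\,\ee[Z_\lambda(\tau_i)\mid\cf_{i-1}]-u^2v_i(\lambda)/2\bigr)\ge\exp(u^2\kappa'/2-Cu)\gtrsim\eta^{-\kappa'}.
\]
Tilting the posterior by this factor preserves the covariance of $\Gamma(\tau_i)$. It shifts each coordinate by at most $Cu$ times its conditional standard deviation. By \eqref{eq:central} and Markov's inequality, the tilted probability of $|\Gamma(\tau_i)|\le\beta$ is at least $1/2$. Hence $\ee[\sum_{\lambda\in\Lambda}\Xi_\lambda(\tau_i)\mid\cf_{i-1}]\gtrsim\eta^{-\kappa'}$.

The event that $i$ is the first central round ending in $J$ is $\cf_{i-1}$-measurable. Summing over these disjoint events gives
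\[
\eta^{-\kappa'}\Pr(\text{a central round ends in }J)\lesssim\sum_{\lambda\in\Lambda}\ee\sup_{\tau\in J}\Xi_\lambda(\tau).
\]
The right side does not involve the algorithm, so we may take $J=[0,w]$. In \eqref{eq:ou}, let $b=\sup_{s\le e^{2w}-1}\|B(s)\|$. Then
\[
\sup_J\Xi_\lambda\le e^{Cub}\bigl(1+e^{uZ_\lambda(0)-u^2V_\lambda/2}\bigr)\one\{|\Gamma(0)|\le3\beta+b\}.
\]
The density of $\Gamma(0)$ is bounded under the prior, and tilting only shifts it. The variable $b$ is independent of $f(0)$, and $b/\sqrt w$ has Gaussian tails. Since $u^2w\le3$,
\[
\ee\sup_J\Xi_\lambda\le C\,\ee\bigl[e^{Cub}(\beta+b)^m\bigr]\le C(\beta+\sqrt w)^m\lesssim w^{m/2}.\qedhere
\]
\end{proof}

Since $T\ge c$, we can cover $[0,T]$ by $CT/w$ intervals of length $w$. Since $w\ge\eta\ge c\delta$, at most $C\min(n,w/\delta)$ rounds end in each. At least $n/3$ rounds are central in expectation, and $T=C_0n\eta$. Lemma~\ref{lem:rare} therefore gives
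\[
1\lesssim\eta^{1+\kappa'}\,w^{m/2-1}\min(n,w/\delta).
\]
The choice $w=1/L$ yields $\eta\gtrsim N^{-1/(1+\kappa')}$. In case (III), the choice $w=\eta$ also yields $\eta\gtrsim n^{-1/(\kappa'+m/2)}+\delta^{1/(1+\kappa'+m/2)}$. Combine these with Lemma~\ref{lem:central} and let $\kappa'\uparrow\kappa$.

If $\cd$ is finite and $t_0$ has several zeros, every good round queries one of them. Apply Lemmas~\ref{lem:dual} and~\ref{lem:rare} to the good rounds at each zero separately, and add the resulting counts.\qed

\section{Proof of Theorem \ref{thm:main}: Upper Bounds}\label{app:upper}
Case (II) follows from Theorem~\ref{thm:dich}. Set $\eta=N^{-1/(1+\kappa)}$ in case (I), and $\eta=\max(n^{-1/A},\delta^{1/A'})$ in case (III). For finite $\cd$ with several zeros, let $z$ be one with the smallest certification cost; Appendix~\ref{app:kappa} does not use uniqueness in the finite case. Fix $\vartheta>0$ and take $\xi,W,c_1$ from Lemma~\ref{lem:cert}. Constants may now depend on $\vartheta$.

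We analyze one episode started from the prior, with time $0$ at the end of the test. Recall that $u=\sqrt{2\log(1/\eta)}$, and define
\[
\pi=\Pr(\by\in\ca),\qquad \ce=\{Y_x(\tau)\ge1\text{ for all }x\ne z,\ \tau\in[0,\ell]\}.
\]
The event $\ce$ depends only on $f^\circ$. On $\ce$, for $\tau\in[0,\ell]$,
\begin{equation}\label{eq:peak}
\max_xf(x,\tau)-f(z,\tau)\le C|\Gamma(\tau)|^2.
\end{equation}
For $m=0$, this says that $z$ is optimal. For $m\ge1$, it follows from $f(x,\tau)-f(z,\tau)\le-|x-z|^2+C|\Gamma(\tau)||x-z|$.

First, we analyze the test.

\begin{lem}\label{lem:test}
We have $\pi\ge c\eta^{\kappa+\vartheta}$. If $\ell$ is a small enough constant, then $\Pr(\ce^c\mid\by)\le\eta$ and $|\ee[\Gamma(0)\mid\by]|\le C$ for every $\by\in\ca$.
\end{lem}
\begin{proof}
Running $\xi$ with $t$ in place of $t_0$ changes all relevant covariances by $O(\delta)$, uniformly in $x$. Also $u^2\delta=o(1)$. Let $\Sigma$ be the covariance matrix of $\by$, and let $ub$ be the center of $\ca$. Then $b^\top\Sigma^{-1}b=\Var W+O(\delta)$. Since the unit ball is symmetric, a Gaussian shift and Jensen's inequality give
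\[
\pi\ge e^{-u^2b^\top\Sigma^{-1}b/2}\Pr(|\by|\le1)\ge c\eta^{\kappa+\vartheta}.
\]
For $\by\in\ca$, Gaussian regression gives $\ee[Y_x(0)\mid\by]=u\Cov(W,Y_x)+O(1)$, and likewise $\ee[\Gamma(0)\mid\by]=O(1)$.

Put $s_x=\sd_\xi(Y_x)\le C$. For small $\ell$ and large $N$, \eqref{eq:ou} shows that for all $\tau\le\ell$,
\[
\ee[Y_x(\tau)\mid\by]\ge1+u(s_x+2c_1),\qquad\Var(Y_x(\tau)\mid\by)\le(s_x+c_1)^2.
\]
Consider the centered Gaussian process $(\ee[Y_x(\tau)\mid\by]-Y_x(\tau))/(s_x+c_1)$. It is independent of $\by$, its variances are at most $1$, and its expected supremum is at most $C$. On $\ce^c$ its supremum is at least $(1+c)u$. The Borell--TIS inequality bounds this probability by $e^{-u^2/2}=\eta$ for large $N$.
\end{proof}

Given $\by\in\ca$, the conditional mean of $f(0)$ has norm $O(u)=O(\sqrt L)$. Hence $\sup_{[0,\ell]}\|f\|\le L$ except on an event of conditional probability at most $N^Ce^{-cL^2}$. An episode has at most $N^C$ rounds. Events this rare contribute less than any power of $1/N$ to the expectations below, and we omit those contributions.

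\subsection*{Case (I)}
The test has expected regret $O(1)$, and the burst has no regret on $\ce$. Thus $\bar r\le C+C\pi N\eta L$ and $\bar s\ge c\pi N$. Lemma~\ref{lem:repeat} gives
\[
\ee R_n/n\lesssim\eta+\frac1{\pi N}\lesssim\eta^{1-\vartheta}.
\]
Since $\vartheta$ is arbitrary, the bound follows.

\subsection*{Case (III)}
Let $S_0=\min(n,H\rho_0^{m-2})$. This equals $H\rho_0^{m-2}$ for $m\ge2$, and is of order $\min(n,\rho_0/\delta)$ for $m=1$. The definitions of $A$ and $A'$ give
\begin{equation}\label{eq:params}
\delta\le\eta^{1+p},\qquad \tfrac12\eta^{-p}\le H\le N,\qquad\eta^{1+\kappa}S_0\ge c.
\end{equation}

\begin{lem}\label{lem:track}
Given any $\by\in\ca$, the burst of PTB-track has expected length $\gtrsim S_0$ and expected regret $\lesssim\eta S_0$.
\end{lem}
\begin{proof}
All probabilities are conditional on $\by$. Let $S$ be the number of rounds in the burst. We view the burst as an initial segment of the burst that is not cut off at $n$ rounds.

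{\bf Step 1: the scale follows the gradient.}
In a step of scale $\rho\ge\rho_0$, the product $Kh^a$ is of order $\rho^2$, while $K\delta$ and $H\delta$ are at most $2\eta$. The step thus lasts between $c\rho^2$ and $C\rho^2$. There are at most $C/\eta$ steps, and they end before time $\ell$.

Let $\Omega$ be the event that, for all $\tau,\tau'\in[0,\ell]$,
\[
\|f(\tau)\|\le L,\qquad\|f(\tau)-f(\tau')\|\le L\sqrt{|\tau-\tau'|+\eta^{1+p}},
\]
and that every average of $K$ noise differences used in a step has absolute value at most $L/\sqrt K$. By \eqref{eq:ou} and a union bound over the steps and over a time grid of mesh $\eta^{1+p}$, we have $\Pr(\Omega^c)\le N^Ce^{-cL^2}$. Pathwise statements below are made on $\Omega$.

Since $a\le6$, we have $h\le\rho$. By \eqref{eq:params}, $\delta\le\eta^{1+p}\le h^2\rho^4$. The Taylor error, the drift within a pair, the drift during the step and the noise therefore each contribute $O(L\rho)$ to the error of $\hat\Gamma$. Thus $|\hat\Gamma-\Gamma(\tau)|\le CL\rho$ at every time $\tau$ of the step. Put
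\[
\rho^*(\tau)=\max(\rho_0,|\Gamma(\tau)|/L^2)\le1/L.
\]
If the burst continues, then $\rho'\ge\rho/2$, so $|\rho'-\rho^*(\tau)|\le C\rho'/L$ throughout the next step. Hence every step after the first satisfies
\begin{equation}\label{eq:lock}
\rho^*(\tau)=(1+O(1/L))\rho\quad\text{throughout the step.}
\end{equation}
Such a step also has $\rho'=(1+O(1/L))\rho\le2/L$. The conditions on the scale can therefore end the burst only after its first step, and they do not do so if $|\Gamma(0)|\in[0.9,1.1]$. The first step has at most $L^C$ rounds and regret at most $L^C$.

{\bf Step 2: upper bound on the length.}
A step spends $O(\rho^{-2p})$ rounds estimating the gradient and lasts at least $c\rho^2$. By \eqref{eq:lock},
\[
S\lesssim1+\int_0^\ell\Bigl(\rho^*(\tau)^{-2p-2}+\frac H\eta\one\{\rho^*(\tau)\le3\rho_0\}\Bigr)d\tau.
\]
Under the prior, $\Gamma(\cdot)$ is independent of $f^\circ$, and $\by$ consists of a fixed number of noisy observations. Given $\by$ and $f^\circ$, the vector $\Gamma(\tau)$ is therefore Gaussian with covariance bounded below, so its density is bounded. For fixed $s>0$, it follows that
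\begin{equation}\label{eq:moment}
\ee[\rho^*(\tau)^{-s}\mid f^\circ]\lesssim1+\rho_0^{m-s},\qquad
\Pr(\rho^*(\tau)\le3\rho_0\mid f^\circ)\lesssim\rho_0^m.
\end{equation}
Together with \eqref{eq:params} and $S\le n$, this gives $\ee[S\one_\Omega\mid f^\circ]\lesssim S_0$.

{\bf Step 3: lower bound on the length.}
By Lemma~\ref{lem:test}, $\Gamma(0)$ has bounded mean. Its covariance is bounded above and below, so $|\Gamma(0)|\in[0.9,1.1]$ with probability at least $c$. Condition on such a value. Let $Q$ count the integers $j$ with $j\eta\in[\ell/4,\ell/2]$ and $|\Gamma(j\eta)|\le\rho_0$. The Ornstein--Uhlenbeck transition density gives
\[
\ee Q\ge c\rho_0^{m-2},\qquad\ee Q^2\le C\,\ee Q\sum_{1\le j\le1/\eta}j^{-m/2}.
\]
For $m=1$, the Paley--Zygmund inequality gives $\Pr(Q\ge c/\rho_0)\ge c$. For $m\ge2$, Cauchy--Schwarz gives $\Pr(Q\ge1)\ge c\rho_0^{m-2}/L$. By \eqref{eq:lock}, each counted time lies in a step of the uncut burst with $\rho\le2\rho_0$. Such a step has at least $H$ rounds and contains $O(1)$ counted times. Hence $S\ge c\min(n,HQ)$, and $\ee S\gtrsim S_0$.

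{\bf Step 4: the regret.}
On $\ce^c$ the regret is at most $2LS$. Since $\ce$ depends only on $f^\circ$, Step 2 and Lemma~\ref{lem:test} show that this contributes $\lesssim\eta S_0$.

On $\ce$, by \eqref{eq:peak}, \eqref{eq:lock} and $h\le\rho$, each round of a step after the first has regret at most $CL^4\rho^2$. The additional queries of $z$, made when $\rho\le2\rho_0$, thus cost $\lesssim\eta S$ in total. Estimating the gradient costs $\lesssim\rho^{2-2p}$ per step. For $m\ge2$, by \eqref{eq:moment} and \eqref{eq:params}, the expected total cost of estimation is
\[
\lesssim1+\ee\int_0^\ell\rho^*(\tau)^{-2p}d\tau\lesssim1+\rho_0^{m-2p}\lesssim\eta S_0.
\]

For $m=1$, we must use the cutoff at $n$ rounds. Let $T_1$ be the end of the first step and $T_2$ the end of the actual burst. Both are bounded stopping times. Put $g(v)=\max(\rho_0,|v|)^{-2p}$. Allowing for one incomplete step, the cost of estimation is
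\[
\lesssim\rho_0^{2-2p}+\int_{T_1}^{T_2}g(\Gamma(\tau))\,d\tau.
\]
Let $\Phi(v)=\int_0^vsg(s)\,ds$. As $p\ge2$, we have $0\le\Phi\le C\rho_0^{2-2p}$. The derivative $\Phi'$ is Lipschitz and $v\Phi'(v)\ge0$. Moreover, $\Phi''=\rho_0^{-2p}$ on $(-\rho_0,\rho_0)$ and $\Phi''=-(2p-1)g$ outside. The generator of $\Gamma$ is $\omega(0)\partial_v^2-v\partial_v$. It\^o's formula for $\Phi(\Gamma)$ between $T_1$ and $T_2$ therefore gives
\[
\ee\int_{T_1}^{T_2}g(\Gamma)\,d\tau\le C\rho_0^{2-2p}+C\rho_0^{-2p}\,\ee\int_{T_1}^{T_2}\one\{|\Gamma|\le\rho_0\}\,d\tau.
\]
By \eqref{eq:lock}, times with $|\Gamma|\le\rho_0$ lie in steps with $\rho\le2\rho_0$. Each such step lasts at most $C\eta$ and, if complete, has at least $H$ rounds. The last integral is thus at most $C\eta(1+S/H)$. Since $\rho_0^{-2p}\le2H\le2S_0$ and $\ee S\lesssim S_0$, the expected cost is again $\lesssim\eta S_0$.
\end{proof}

By Lemma~\ref{lem:track}, $\bar r\lesssim1+\pi\eta S_0$ and $\bar s\gtrsim\pi S_0$. Lemmas~\ref{lem:repeat} and~\ref{lem:test}, together with \eqref{eq:params}, give
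\[
\ee R_n/n\lesssim\eta+\frac1{\pi S_0}\lesssim\eta^{1-\vartheta}.
\]
Since $\vartheta$ is arbitrary, Theorem~\ref{thm:main} follows.\qed

\end{document}
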